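# Neural PPO-Clip with a Raised Baseline Attains Global Optimality in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

PPO-Clip collects an on-policy batch and runs several epochs of minibatch gradient ascent on a clipped objective. Existing global convergence rates for it replace this procedure by a different update or add a regularizer. We prove that the procedure itself finds a near-optimal policy in polynomial time, provided that a constant is subtracted from every advantage estimate. The result holds for tabular softmax policies and wide ReLU networks on every finite MDP with an exploratory initial distribution. It needs no regularizer, no accurate critic and no off-policy actions. In the same setting, softmax policy gradient can take exponential time even with exact gradients. Our starting point is that, with negative advantages, maximizing the clipped objective is exactly a step of conservative policy iteration. We then show that sampling noise keeps every action probability polynomially large, which lets gradient ascent carry out that step. For arbitrary policy classes and state spaces, we also obtain a last-iterate guarantee with $\tilde O(\delta^{-3})$ samples for accuracy $\delta$, up to approximation and optimization error.

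## 1 Introduction

Proximal policy optimization with a clipped objective (PPO-Clip) [1] is a standard method for training neural policies. It differs from the policy gradient method in two ways. It takes many gradient steps on each batch, and it ignores a sample once the probability ratio of that sample has moved far enough in the favorable direction.

Softmax policy gradient converges globally [2], but it can need exponentially many steps [3]. For PPO, Liu et al. [4] analyzed a neural version of the KL-penalized variant. Huang et al. [5, 6] treated the clipped objective as a hinge loss and gave an $O(1/\sqrt T)$ rate for a neural variant of PPO-Clip. That variant computes a target policy by entropic mirror descent and fits it by regression on uniformly sampled actions. Its bound depends on density ratios that are assumed to stay bounded along the run.

For gradient ascent on the clipped objective, several works prove convergence to stationary points [7, 8, 9]. Dai et al. [10] prove global convergence for a regularized tabular objective, with constants that can be exponential in the inverse regularization weight. A. Huang et al. [11] obtain polynomial bounds for KL-regularized variants in contextual bandits, and their bound on gradient steps relies on the clip being inactive. These results leave open the question that motivated [5]: *can gradient ascent on the clipped objective alone, with on-policy data, solve an MDP in polynomial time?*

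We show that it can, for a suitable baseline. There are three obstacles. (i) *Vanishing progress:* multiplying a tiny probability by $1+\epsilon$ gains almost nothing. (ii) *Unbounded importance weights:* an on-policy batch says little about rare actions. (iii) *Saturation:* the inner problem is nonconvex and nonsmooth, and its gradients vanish near deterministic policies. One idea addresses each:

- When all advantage estimates are negative, the clipped objective is maximized by $(1-\epsilon)\pi_t+\epsilon\,\pi_{\rm greedy}$. This is conservative policy iteration (CPI) [12]. The greedy action receives mass $\epsilon$, however unlikely it was.
- An importance weight is large only when a rare action gains mass. A logarithmic potential shows that this cannot happen often.
- With negative advantages, an under-sampled action looks attractive. As an action becomes rare, it is under-sampled, and hence promoted, long before it is likely to be missing from a batch.

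**Contributions.**

- We prove that PPO-Clip with a raised baseline, trained by plain minibatch gradient ascent on the network weights, reaches a $\delta$-optimal last iterate with polynomially many samples, gradient steps and neurons (Theorem 2).
- For any policy class, we bound the suboptimality by the error made on the empirical inner problem (Theorem 1, Corollary 1). The bound involves neither the number of states nor a lower bound on action probabilities.
- We show that the usual centered baseline is a threshold. With exact advantages, every positive offset makes every sequence of maximizers converge linearly. With offset zero, every deterministic policy is a fixed point (Proposition 2).

## 2 Preliminaries

**Markov Decision Processes.** The MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, transition kernel $\mathcal P$, rewards in $[0,1]$, discount factor $\gamma$ and initial distribution $\mu$. Put $H=1/(1-\gamma)$. Returns are multiplied by $1-\gamma$, so that $Q^\pi,V^\pi\in[0,1]$. Let $A^\pi=Q^\pi-V^\pi$ and $J(\pi)=\mathbb E_\mu V^\pi$. Let $\nu_\pi$ be the discounted state visitation distribution and $\pi^*$ an optimal policy. The performance difference identity [12] states that

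$$V^{\pi'}(s)-V^\pi(s)=\sum_{h\ge0}\gamma^h\,\mathbb E_\pi\big[\langle\pi'-\pi,Q^{\pi'}\rangle(s_h)\mid s_0=s\big].\tag{1}$$

**Assumption 1 (Concentrability).** For every policy $\pi$, we have $d\nu_{\pi^*}/d\nu_\pi\le C_\infty$.

This is one of the assumptions of [5]. It holds with $C_\infty=H\|d\nu_{\pi^*}/d\mu\|_\infty$ whenever that quantity is finite.

**Proximal Policy Optimization.** Iteration $t$ draws $N$ independent pairs $s_i\sim\nu_{\pi_t}$, $a_i\sim\pi_t(\cdot|s_i)$. We consider two advantage estimators, each with an *offset* $\beta$.

- *Monte Carlo:* $\hat A_i=\hat Q_i-\hat V_t(s_i)-\beta$, with $\beta\ge1$. Here $\hat Q_i\in[0,1]$ is an unbiased estimate of $Q^{\pi_t}(s_i,a_i)$. The critic $\hat V_t:\mathcal S\to[0,1]$ is any function chosen before the batch, for instance zero.
- *Exact:* $\hat A_i=A^{\pi_t}(s_i,a_i)-\beta$, with $\beta>0$.

One on-policy trajectory of expected length $O(H)$ gives one Monte Carlo sample: stop at a geometric time to obtain $(s_i,a_i)$, and let $\hat Q_i$ be the reward after a further geometric time.

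Write $c_i=-\hat A_i$ and $\rho_i=\pi(a_i|s_i)/\pi_t(a_i|s_i)$. Maximizing the empirical clipped objective is the same as minimizing

$$\hat L_t(\pi)=\frac1N\sum_{i=1}^N\Big(\max\{c_i\rho_i,\ c_i\operatorname{clip}(\rho_i,1-\epsilon,1+\epsilon)\}-(1-\epsilon)c_i\Big).\tag{2}$$

The $i$-th term equals $c_i(\rho_i-1+\epsilon)_+$ if $c_i\ge0$, and $c_i\min\{\rho_i-1+\epsilon,2\epsilon\}$ if $c_i<0$.

**Neural Networks.** In our result on running time, the network sees the state through a map $\chi:\mathcal S\to\mathcal Z$ into a finite set. For a finite MDP, $\chi$ is the identity. For a continuous one, it is a quantizer. The network outputs logits $f(\theta)\in\mathbb R^{\mathcal Z\times\mathcal A}$, and $\pi_\theta(a|s)\propto\exp f(\theta)_{\chi(s),a}$. Let $D(\theta)$ be the Jacobian of $f$ computed by backpropagation, and let $D_0=D(\theta_0)$.

**Definition 1.** The network is *$(M,R)$-regular* if $\pi_{\theta_0}\ge1/M$, if $M^{-2}I\preceq D_0D_0^\top\preceq M^2I$, and if all $\theta,\theta'$ within distance $R$ of $\theta_0$ satisfy

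$$\|D(\theta)-D_0\|\le1/R,\qquad\|f(\theta')-f(\theta)-D_0(\theta'-\theta)\|\le\|\theta'-\theta\|/R.$$

Tabular softmax with $\theta_0=0$ is regular for all $M\ge|\mathcal A|$ and all $R$. Wide versions of the network used in [4, 5] are also regular.

**Lemma 1 (Wide ReLU Networks).** Embed the $n=|\mathcal Z||\mathcal A|$ inputs as unit vectors $\zeta_j\in\mathbb R^d$. Let $f(\theta)_j=m^{-1/2}\sum_{i\le m}b_i(\theta_i^\top\zeta_j)_+$, with fixed independent random signs $b_i$ and initial weights $\theta_i\sim\mathcal N(0,I/d)$. Suppose that $\mathbb E[D_0D_0^\top]\succeq\lambda_0I$ with $\lambda_0>0$. If $M\ge\max\{2/\lambda_0,45n^2/p\}$ and $m\ge\operatorname{poly}(n,d,R,1/\lambda_0,1/p)$, the network is $(M,R)$-regular with probability at least $1-p$.

Such a $\lambda_0$ exists whenever no two inputs are parallel [13]. Lemma 1 is proved in Appendix D.

**Notations.** Inner products of functions of $(s,a)$ are taken over actions. A subscript $t$ on $\nu,Q,V,A$ refers to $\pi_t$. Put

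$$B=\beta+1,\qquad\lambda=\min\{\beta,1\},\qquad\ell=\log(1+1/\epsilon).$$

Then $|c_i|\le B$. Let $\bar c_t(s,a)$ be the conditional mean of $c_i$, which is a function of $s$ minus $Q_t(s,a)$. All policies and solvers are assumed measurable.

## 3 Reinterpreting PPO-Clip via Conservative Policy Iteration

### 3.1 Connecting PPO-Clip and CPI

For a candidate policy $\pi$, define its *excess* $x=(\pi-(1-\epsilon)\pi_t)_+$ and its *overshoot* $y=((1-\epsilon)\pi_t-\pi)_+$. Let $e(s)=\sum_ay(s,a)$. Then

$$\pi-\pi_t=x-y-\epsilon\pi_t,\qquad\sum_ax(s,a)=\epsilon+e(s).\tag{3}$$

Under the Monte Carlo estimator every $c_i$ is nonnegative. The loss at one state therefore has the form $\langle w,x\rangle$ with $w\ge0$. For the expected loss, $w=\bar c_t(s,\cdot)$.

**Proposition 1 (Clipping Is CPI).** Fix a state, let $w\ge0$, and put $w_{\min}=\min_aw_a$. Then

$$\langle w,x\rangle=\epsilon w_{\min}+\langle w-w_{\min},x\rangle+w_{\min}\,e.\tag{4}$$

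Every mixture $(1-\epsilon)\pi_t+\epsilon\bar\pi$ with $\bar\pi$ supported on $\arg\min w$ minimizes this loss. If $w_{\min}>0$, there are no other minimizers.

*Proof.* Identity (4) follows from (3). Its last two terms are nonnegative and vanish at these mixtures. If $w_{\min}>0$, they vanish together nowhere else. ∎

In the hinge loss language of [5], this loss penalizes every class and rewards none, as the multicategory support vector machine of Lee, Lin and Wahba [14] does. By (4), it penalizes overshoot, although each individual hinge is flat below the clipping boundary.

### 3.2 The Role of the Offset

With exact advantages, the expected loss at a state is, up to a constant,

$$F_s(p)=\sum_a\max\big\{\bar c_t(s,a)\,p_a,\ \bar c_t(s,a)\operatorname{clip}\big(p_a,(1-\epsilon)\pi_t(a|s),(1+\epsilon)\pi_t(a|s)\big)\big\}.$$

This formula extends the loss continuously to policies $\pi_t$ with zero entries.

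**Proposition 2 (Threshold at Offset Zero).** Fix any $\epsilon\in(0,1)$, and let $\pi_{t+1}(\cdot|s)$ be any minimizer of $F_s$ at every state. If $\beta>0$, then $\|V^{\pi^*}-V_t\|_\infty\le(1-\lambda\epsilon/H)^t$. If $\beta=0$, every deterministic policy minimizes its own loss.

*Proof.* We have $F_s(p)\ge\beta-\langle p,A_t\rangle$. At the greedy mixture,
$$F_s\le(1-\epsilon)\beta+\epsilon(\beta-\max_aA_t)_+\le\beta-\lambda\epsilon\max_aA_t.$$
Hence $\langle\pi_{t+1},A_t\rangle\ge\lambda\epsilon\max_aA_t\ge0$ at every state. By (1), $V_{t+1}\ge(1-\lambda\epsilon)V_t+\lambda\epsilon\max_aQ_t$. The rate follows because the Bellman optimality operator is a $\gamma$-contraction.

If $\beta=0$ and $\pi_t$ is deterministic, every term of $F_s(p)$ is nonnegative, and $F_s(\pi_t(\cdot|s))=0$. ∎

## 4 Neural PPO-Clip

Propositions 1 and 2 concern exact minimizers. The algorithm that we analyze has only samples and gradients.

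**Algorithm 1: Neural PPO-Clip.** The inputs are $\theta_0,T,N,K,\eta,\epsilon,\beta$. Set $\theta=\theta_0$. For $t=0,\dots,T-1$:

1. Put $\pi_t=\pi_\theta$. Draw $N$ on-policy samples and their Monte Carlo estimates $\hat A_i$.
2. For each of $K$ epochs, partition the batch into minibatches in any way. For each minibatch $I$ in turn, update
$$\theta\leftarrow\theta+\frac\eta N\sum_{i\in I}\nabla_\theta\min\{\rho_i(\theta)\hat A_i,\ \operatorname{clip}(\rho_i(\theta),1-\epsilon,1+\epsilon)\hat A_i\}.$$

Return $\pi_T=\pi_\theta$. At the clipping boundary, either one-sided derivative may be used.

This is the clipped update of [1] with plain gradient steps and baseline $\hat V_t+\beta$. The advantages are not recentered, since recentering would cancel the offset.

## 5 Main Results

### 5.1 Convergence Guarantees

The first theorem allows any solver in step 2. Let $\Pi$ be a class of policies with positive action probabilities. Let $d_\Pi$ be the logarithm of its covering number at scale $\epsilon^2$ in the supremum norm. For a bounded Lipschitz parameterization, $d_\Pi$ is at most the number of parameters times a logarithmic factor.

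Write $x_t,y_t,e_t$ for the quantities of Section 3.1 at $\pi=\pi_{t+1}$. Define

$$o_t=\mathbb E_{\nu_t}e_t,\qquad L_t^+=\epsilon\,\mathbb E_{\nu_t}\min_a(\bar c_t(s,a))_+.$$

The expected loss of the exact CPI step is at most $L_t^+$.

**Theorem 1 (General Convergence Rate).** Use either estimator. Suppose that $\pi_t\in\Pi$ for all $t$, that $\epsilon\le1/2$, and that $|\mathcal A|H\ell\epsilon\le1$. Let $q\in[1,1/(2\epsilon)]$ and $\Lambda=30qBH\ell$. If $\xi\ge0$ satisfies

$$\mathbb E\big[\hat L_t(\pi_{t+1})-L_t^++\Lambda o_t\big]\le\xi\quad\text{for all }t<T,\tag{5}$$

then

$$J(\pi^*)-\mathbb EJ(\pi_T)\le e^{-\lambda\epsilon T/C_\infty}+\frac{HC_\infty}{\lambda}\Big(\frac\xi\epsilon+\frac{Bd_\Pi}{qN\epsilon}+42qB|\mathcal A|H\ell\epsilon\Big).$$

Empirical risk minimization satisfies (5) when $\Pi$ can approximate a nearly greedy CPI step. With $\bar\pi$ ranging over all policies, define

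$$\varepsilon_{\rm app}=\sup_{\pi\in\Pi}\ \inf_{\pi'\in\Pi,\ \bar\pi}\mathbb E_{\nu_\pi}\Big[\|\pi'-(1-\epsilon)\pi-\epsilon\bar\pi\|_1+\epsilon\big(\max_aQ^\pi-\langle\bar\pi,Q^\pi\rangle\big)\Big].$$

For convex $\Pi$, the ratio $\varepsilon_{\rm app}/\epsilon$ is at most the usual policy completeness error of CPI. Let $\hat O_t(\pi)=N^{-1}\sum_i(1-\epsilon-\rho_i)_+$ be the empirical overshoot.

**Corollary 1 (General Policy Classes).** Let $\epsilon$ be as in Theorem 1, and take $q=1$.

(i) If $\pi_{t+1}$ minimizes $\hat L_t+2\Lambda\hat O_t$ over $\Pi$ to within $\varepsilon_{\rm opt}$, then

$$J(\pi^*)-\mathbb EJ(\pi_T)\le e^{-\lambda\epsilon T/C_\infty}+O\Big(\frac{BH^2\ell C_\infty}{\lambda}\Big)\Big(|\mathcal A|\epsilon+\frac{d_\Pi/N+\varepsilon_{\rm app}+\varepsilon_{\rm opt}}{\epsilon}\Big).$$

(ii) Use the Monte Carlo estimator with $\beta>1$, and suppose that $\pi\ge\alpha>0$ for all $\pi\in\Pi$. Then the same bound holds for every $\varepsilon_{\rm opt}$-minimizer of the unmodified loss $\hat L_t$, with $\alpha N$ in place of $N$ and a constant that depends on $\beta$.

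For fixed $\beta$, take $\epsilon=\tilde\Theta(\delta/(|\mathcal A|H^2C_\infty))$, $N=\lceil d_\Pi/(|\mathcal A|\epsilon^2)\rceil$ and $T=\tilde\Theta(C_\infty/\epsilon)$ in (i). Apart from the terms in $\varepsilon_{\rm app}$ and $\varepsilon_{\rm opt}$, the error is then at most $\delta$, using $\tilde O(|\mathcal A|^2H^6C_\infty^4d_\Pi/\delta^3)$ samples.

Our main theorem makes no assumption on the inner optimization. Define

$$\varepsilon_\chi=\sup_\pi\min_{\bar\pi}\mathbb E_{\nu_\pi}\big[\max_aQ^\pi-\langle\bar\pi,Q^\pi\rangle\big],$$

where $\pi$ and $\bar\pi$ depend on $s$ only through $\chi(s)$. This quantization error is zero when $\chi$ is injective. Let $\mu_{\min}=\min_z\mu(\chi^{-1}(z))$, and assume that it is positive.

**Theorem 2 (Global Optimality in Polynomial Time).** Fix $\beta>1$ and put $\kappa=(\beta-1)/(16(\beta+1))$. There is a constant $M_0(\beta)$ with the following property. Let $M$ be an integer such that

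$$M\ge\max\{M_0(\beta),\ |\mathcal Z||\mathcal A|,\ H/\mu_{\min},\ C_\infty,\ 1/\delta\}.$$

Run Algorithm 1 with

$$N=\lceil M^{8/\kappa}\rceil,\qquad\epsilon=\frac1{M^3N},\qquad T=M^5N,\qquad\eta=N^{-26},\qquad K=N^{39}$$

on any $(M,N^{17})$-regular network. Then

$$J(\pi^*)-\mathbb EJ(\pi_T)\le\delta+HC_\infty\varepsilon_\chi.$$

For a finite MDP, $\varepsilon_\chi=0$ and we may take $C_\infty=H/\mu_{\min}$. Tabular softmax PPO-Clip therefore reaches accuracy $\delta$ with $\operatorname{poly}(|\mathcal S|,|\mathcal A|,H,1/\mu_{\min},1/\delta)$ samples and gradient steps. By Lemma 1, so does a two-layer ReLU network of polynomial width, with an additional polynomial dependence on $d$ and $1/\lambda_0$.

### 5.2 Supporting Lemmas and Proof Sketch

The following quantity measures how much of an update goes to rare actions:

$$v_t(q)=\mathbb E_{\nu_t}\sum_ax_t\min\{1,qx_t/\pi_t\},\qquad v_t=v_t(1).$$

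It controls both the distribution shift and the statistical error, and it is small on average. Lemmas 2–4 hold under the conditions on $\Pi$ and $\epsilon$ in Theorem 1. They are proved in Appendix A.

**Lemma 2 (Stepwise Improvement).**
$$J(\pi_{t+1})-J(\pi_t)\ge H\big(\mathbb E_{\nu_t}\langle\epsilon\pi_t-x_t,\bar c_t\rangle-v_t-9H\ell o_t-4H\epsilon^2\big).$$

**Lemma 3 (One-Sided Generalization).** For $0<q\le1/(2\epsilon)$,
$$\mathbb E\,\mathbb E_{\nu_t}\langle x_t,\bar c_t\rangle\le\mathbb E\hat L_t(\pi_{t+1})+B\Big(\mathbb Ev_t(q)+6|\mathcal A|\epsilon^2+\frac{d_\Pi}{qN}\Big).$$
Moreover, $\mathbb Eo_t\le2\mathbb E\hat O_t(\pi_{t+1})+2d_\Pi/N+2|\mathcal A|\epsilon^2$.

**Lemma 4 (Logarithmic Potential).** Let $\varphi_t(s)=\sum_a\log(1+\pi_t(a|s)/\epsilon)\in[0,|\mathcal A|\ell]$ and $\Phi_t=\mathbb E_{\nu_t}\varphi_t$. At every state,

$$\varphi_{t+1}-\varphi_t\ge\sum_a\log\Big(1+\frac{x_t}{\pi_t+\epsilon}\Big)-2|\mathcal A|\epsilon-\frac{e_t}\epsilon.\tag{6}$$

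Moreover, $v_t\le4\epsilon(\Phi_{t+1}-\Phi_t)+12|\mathcal A|H\ell\epsilon^2+10o_t$.

**Proof of Theorem 1.** Let $\Delta_t=J(\pi^*)-J(\pi_t)$. By (1) and Assumption 1, $\Delta_t\le HC_\infty\mathbb E_{\nu_t}\max_aA_t$. For both estimators, $\min_a(\bar c_t)_+\le\langle\pi_t,\bar c_t\rangle-\lambda\max_aA_t$. Therefore

$$\epsilon\,\mathbb E_{\nu_t}\langle\pi_t,\bar c_t\rangle-L_t^+\ge\lambda\epsilon\Delta_t/(HC_\infty).$$

Insert Lemma 3 into Lemma 2. Use $v_t+Bv_t(q)\le2qBv_t$, and bound $v_t$ by Lemma 4. The resulting coefficient of $o_t$ is $20qB+9H\ell\le\Lambda$. Condition (5) now gives

$$\mathbb E\Delta_{t+1}\le r\,\mathbb E\Delta_t+H\Big(\xi+\frac{Bd_\Pi}{qN}+34qB|\mathcal A|H\ell\epsilon^2\Big)+8qBH\epsilon\,\mathbb E[\Phi_{t+1}-\Phi_t],$$

where $r=1-\lambda\epsilon/C_\infty$. Since $\Phi_t\ge0$, summation by parts gives $\sum_{t<T}r^{T-1-t}(\Phi_{t+1}-\Phi_t)\le\Phi_T\le|\mathcal A|\ell$. Unrolling the recursion proves the theorem. ∎

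We turn to Theorem 2. Let $n_t(z,a)$ be the number of samples of $(z,a)$ in batch $t$. Its conditional mean is $\bar n_t(z,a)=N\nu_t(z)\pi_t(a|z)$. Call iteration $t$ *good* if every pair $(z,a)$ satisfies:

- (G1) $\bar n_t\ge(1+\kappa)\log N$;
- (G2) $n_t\ge1$, and also $n_t\ge\bar n_t/2$ if $\bar n_t\ge32\log N$.

Let $\tau$ be the first iteration that is not good. Let $\Psi_t=\hat L_t-\min\hat L_t$, where the minimum is over all policies on $\mathcal Z$. The next two lemmas hold under the hypotheses of Theorem 2.

**Lemma 5 (Gradient Ascent Solves the Inner Problem).** If $t<\min\{\tau,T\}$, then $\Psi_t(\pi_{t+1})\le N^{-4}$, and $e_t\le\epsilon^2$ at every state.

**Lemma 6 (Probabilities Do Not Collapse).** $\mathbb P(\tau<T)\le3M^{-2}$.

**Proof Sketch of Theorem 2.** In a good iteration, (4) keeps the relevant sublevel set of the loss away from the boundary of the simplex. There the loss is a convex function in well-conditioned coordinates, so gradient steps minimize it. This is Lemma 5.

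Consequently, probabilities decay slowly. Before (G1) can fail, some pair must spend order $MN$ iterations just above the threshold. During that time it is heavily under-sampled at least $M^8/2$ times, with high probability. Each such event moves mass to rare actions and raises $\varphi_t$, by more in total than its range allows. This is Lemma 6.

Theorem 1 then applies. Appendix C gives the complete proof.

## 6 Discussions

**Clipping supplies the step size.** In every good iteration, the update is, up to negligible error, a CPI step of size $\epsilon$ for the empirical costs. Without the clip, exact minimization can cycle. Consider a two-armed bandit with $\beta>1$. The unclipped loss is linear, so it has a deterministic minimizer. The next batch contains only that arm, and the only minimizer of its loss is the other arm. The policy then alternates forever.

**PPO-Clip is separated from policy gradient.** Li et al. [3] construct finite MDPs with uniform $\mu$ on which softmax policy gradient, with exact gradients and a small step size $\eta$, needs $\eta^{-1}|\mathcal S|^{2^{\Omega(H)}}$ iterations to reach accuracy of order $1/H$ in our normalization. Theorem 2 is polynomial on all finite MDPs with uniform $\mu$. The offset leaves the exact policy gradient unchanged, so it cannot help that method.

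**Limitations.** Theorem 2 requires $\beta>1$ and does not cover centered advantages. Its clipping range shrinks with the accuracy, its exponents are very large, and its cost grows with $|\mathcal Z|$. It establishes polynomial complexity and is not a guide to tuning. Corollary 1 has moderate exponents and no dependence on the number of states, but it assumes a solver for the inner problem. Both results need Assumption 1.

## 7 Concluding Remarks

With a raised baseline, the clipped objective encodes conservative policy iteration, and its own sampling noise keeps the softmax from saturating. Together these facts give a polynomial-time global guarantee for gradient-based Neural PPO-Clip without regularization. It remains open whether an arbitrarily small offset suffices for this guarantee, and whether its dependence on $|\mathcal Z|$ can be replaced by a measure of network complexity.

# Appendix

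## A Proofs of the Supporting Lemmas for Theorem 1

We drop the subscript $t$ and use primes for iteration $t+1$. By (3), the total variation distance between $\pi'(\cdot|s)$ and $\pi(\cdot|s)$ is at most $\epsilon+e(s)$. Hence (1) gives

$$|V'-V|\le H\epsilon+U,\qquad U(s)=\sum_h\gamma^h\,\mathbb E_\pi[e(s_h)\mid s_0=s].\tag{7}$$

Apply (7) with an arbitrary state reward $g:\mathcal S\to[0,1]$ and average over $\mu$. This gives

$$|\mathbb E_{\nu'}g-\mathbb E_\nu g|\le H(\epsilon+o).\tag{8}$$

### A.1 Proof of Lemma 2

By (1),
$$(J(\pi')-J(\pi))/H=\mathbb E_\nu\langle\pi'-\pi,Q\rangle+\mathbb E_\nu\langle x-y-\epsilon\pi,Q'-Q\rangle.$$
Since $Q+\bar c$ does not depend on the action and $\bar c\ge-1$, the first term is at least $\mathbb E_\nu\langle\epsilon\pi-x,\bar c\rangle-o$.

For the second term, (7) gives $|Q'-Q|\le\min\{1,H\epsilon+\gamma\mathcal PU\}$. Use the bound $1$ on $y$ and on $x\mathbf 1\{x>\pi\}$. These parts contribute at most $o+v$ in absolute value. The remaining weight, $x\mathbf 1\{x\le\pi\}+\epsilon\pi$, is at most $2\pi$ and has total mass at most $2\epsilon+e$. It contributes at most
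$$H\epsilon(2\epsilon+o)+2\,\mathbb E_\nu\langle\pi,\gamma\mathcal PU\rangle.$$
With $h_0=\lceil2H\ell\rceil\le3H\ell$ and $s_0\sim\mu$,
$$\mathbb E_\nu\langle\pi,\gamma\mathcal PU\rangle=(1-\gamma)\sum_hh\gamma^h\,\mathbb E_\pi e(s_h)\le h_0o+H\gamma^{h_0}\le3H\ell o+H\epsilon^2.$$
Here we used $h\le h_0+(h-h_0)_+$ and $e\le1$. The total coefficient of $o$ is $2+H\epsilon+6H\ell\le9H\ell$, and that of $\epsilon^2$ is $4H$. ∎

### A.2 Proof of Lemma 3

Condition on the history before the batch. Write $P$ for the population mean and $P_N$ for the batch mean. Let $\psi(u)=\exp(-u)-1+u$. Then $\psi(u)\le\min\{|u|,u^2\}$ for $u\ge-1$, and $\psi(u)\le u/2$ on $[0,1]$.

Every integrable function $Z\ge-1$ of one sample satisfies $P\exp(-Z)\le\exp(-PZ+P\psi(Z))$. For a family of at most $\exp(d_\Pi)$ such functions, independence and Jensen's inequality therefore give

$$\mathbb E\max_Z\big[PZ-P_NZ-P\psi(Z)\big]\le d_\Pi/N.\tag{9}$$

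For each element $\pi^\circ$ of an $\epsilon^2$-cover of $\Pi$, define
$$x^\pm=(\pi^\circ\pm\epsilon^2-(1-\epsilon)\pi)_+,\qquad Y=c_+\frac{x^-}{\pi}-(-c)_+\min\Big\{\frac{x^+}\pi,2\epsilon\Big\},\qquad Z=\frac{qY}B.$$
Then $Z\ge-2q\epsilon\ge-1$. For the element that covers $\pi'$, we have $x-2\epsilon^2\le x^-\le x\le x^+\le x+2\epsilon^2$. Thus
$$P_NY\le\hat L(\pi'),\qquad PY\ge\mathbb E_\nu\langle x,\bar c\rangle-2B|\mathcal A|\epsilon^2.$$
Also $|Z|\le qx^+/\pi$, and the map $u\mapsto u\min\{1,qu/\pi\}$ is $2$-Lipschitz on $u\ge0$. Hence $P\psi(Z)\le q(v(q)+4|\mathcal A|\epsilon^2)$. Substituting these three bounds into (9) proves the first claim.

For the second claim, take $Z=((1-\epsilon)\pi-\pi^\circ-\epsilon^2)_+/\pi\in[0,1]$. For the element that covers $\pi'$, we have $P_NZ\le\hat O(\pi')$, $PZ\ge o-2|\mathcal A|\epsilon^2$ and $P\psi(Z)\le PZ/2$. Apply (9). ∎

### A.3 Proof of Lemma 4

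Move each coordinate from $\pi$ to $(1-\epsilon)\pi$, and then to $\pi'$. The first move changes $\log(\pi+\epsilon)$ by at least $\log(1-\epsilon)\ge-2\epsilon$. The second changes it by at least $\log(1+x/(\pi+\epsilon))-y/\epsilon$. Summing over actions gives (6).

Let $\bar x=\min\{x,\epsilon\}$. By (3), $\sum_a(x-\bar x)\le e$. Using the $2$-Lipschitz property above, and $u\le2\log(1+u)$ on $[0,1]$, we get
$$x\min\Big\{1,\frac x\pi\Big\}\le2(x-\bar x)+\frac{2\epsilon\bar x}{\pi+\epsilon}\le2(x-\bar x)+4\epsilon\log\Big(1+\frac x{\pi+\epsilon}\Big).$$
With (6), this yields $v\le6o+8|\mathcal A|\epsilon^2+4\epsilon\,\mathbb E_\nu(\varphi'-\varphi)$. By (8), $\mathbb E_\nu\varphi'\le\Phi'+|\mathcal A|\ell H(\epsilon+o)$. The condition $|\mathcal A|H\ell\epsilon\le1$ finishes the proof. ∎

## B Proof of Corollary 1

For both estimators, the conditional mean of $(c_i)_+$ is $(\bar c_t)_+$. So a mixture $(1-\epsilon)\pi_t+\epsilon\bar\pi$ chosen before the batch has zero overshoot and expected loss at most

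$$\epsilon\,\mathbb E_{\nu_t}\langle\bar\pi,(\bar c_t)_+\rangle\le L_t^++\epsilon\,\mathbb E_{\nu_t}\big[\max_aQ_t-\langle\bar\pi,Q_t\rangle\big].\tag{10}$$

The terms of $\hat L_t$ are $B$-Lipschitz in $\rho_i$, and those of $\hat O_t$ are $1$-Lipschitz. The expected absolute difference between the ratios of two fixed policies is their expected $\ell_1$ distance under $\nu_t$. Up to an arbitrarily small slack, $\Pi$ therefore contains a policy $\pi'$, depending only on $\pi_t$, with
$$\mathbb E\hat L_t(\pi')\le\mathbb EL_t^++B\varepsilon_{\rm app},\qquad\mathbb E\hat O_t(\pi')\le\varepsilon_{\rm app}.$$

For (i), compare $\pi_{t+1}$ with $\pi'$ and use the second claim of Lemma 3. Condition (5) holds with
$$\xi=\varepsilon_{\rm opt}+(B+2\Lambda)\varepsilon_{\rm app}+2\Lambda(d_\Pi/N+|\mathcal A|\epsilon^2).$$

For (ii), the comparison gives $\mathbb E[\hat L_t(\pi_{t+1})-L_t^+]\le\xi_0:=\varepsilon_{\rm opt}+B\varepsilon_{\rm app}$. By (4), $\mathbb E_{\nu_t}\langle x_t,\bar c_t\rangle\ge L_t^++(\beta-1)o_t$. Apply Lemma 3 with $q_0=\alpha(\beta-1)/(4B)$. By (3),
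$$Bv_t(q_0)\le\frac{Bq_0}\alpha\,\mathbb E_{\nu_t}(\epsilon+e_t)^2\le\frac{\beta-1}2(\epsilon^2+o_t).$$
Rearranging gives $\mathbb Eo_t=O_\beta(\xi_0+|\mathcal A|\epsilon^2+d_\Pi/(\alpha N))$. So (5) holds with $\xi$ equal to $\xi_0$ plus $\Lambda$ times this bound.

In both cases, Theorem 1 gives the result. ∎

## C Proof of Theorem 2

Throughout, $M$ is large in terms of $\beta$. We use $\kappa<1/16$, $N\ge M^{128}$, and $\log N,\ell=O_\beta(\log M)$. We also use $\nu_t(z)\ge\mu_{\min}/H\ge1/M$.

Let $w_t(z,a)$ be the sum of $c_i$ over the samples of $(z,a)$, divided by $\bar n_t(z,a)$. Then
$$\hat L_t(\pi)=\sum_z\nu_t(z)\langle w_t,x\rangle(z).$$
In a good iteration, (G1) gives $\pi_t\ge1/N$. Since $c_i\ge\beta-1$, (G2) gives $w_t\ge(\beta-1)/(32\log N)\ge1/M$. By (4), every policy $\pi$ then satisfies

$$e(z)\le M^2\Psi_t(\pi)\quad\text{for all }z.\tag{11}$$

In particular,

$$\Psi_t(\pi)\le B\epsilon\quad\Longrightarrow\quad\pi\ge\frac{1-\epsilon}N-\frac B{MN}\ge\frac1{2N}.\tag{12}$$

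The inner loop starts in this sublevel set, because $\Psi_t(\pi_t)\le\hat L_t(\pi_t)\le B\epsilon$.

### C.1 Proof of Lemma 5

*Step 1: the weights stay in the regular region.* As a function of the logits, a softmax probability has gradient norm at most $1$ and Hessian norm at most $2$. In a good iteration, each term of (2) thus has logit gradient of norm at most $BN$. In the regular region $\|D(\theta)\|\le2M$. The path length of the weights before iteration $\min\{\tau,T\}$ is therefore at most $TK\eta\cdot2MBN=2BM^6N^{15}<N^{17}$. By induction on the steps, they do not leave the region.

*Step 2: change of variables.* Fix $t<\min\{\tau,T\}$. Put $\Gamma=D_0D_0^\top$, $u=\Gamma^{-1/2}f(\theta)$, $G=N^2$ and $\omega=N^{-17}$. Regard $\Psi=\Psi_t$ and the terms $F_i$ of (2) as functions of $u\in\mathbb R^{\mathcal Z\times\mathcal A}$.

Each $F_i$ is the positive part of a function whose gradient and Hessian have norm at most $2BM^2N\le G$. So $F_i$ is $G$-Lipschitz, and its chain-rule subgradients $g_i$ satisfy

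$$F_i(u')\ge F_i(u)+g_i^\top(u'-u)-\tfrac G2\|u'-u\|^2.\tag{13}$$

By Definition 1, a step on minibatch $I$ changes $u$ by $-(\eta/N)\sum_{i\in I}g_i$ plus an error. The error has norm at most $(\eta|I|/N)\,3BM^2N\omega\le(\eta|I|/N)G\omega$. If $u_k$ is the point at the start of epoch $k$, then
$$u_{k+1}=u_k-\eta(\bar g+\varsigma),\qquad\bar g=\frac1N\sum_ig_i,\qquad\|\varsigma\|\le G\omega.$$
Each $g_i$ is evaluated within distance $2\eta G$ of $u_k$.

*Step 3: descent of the Moreau envelope.* Let $\sigma=N^{-9}$ and
$$\Psi_\sigma(u)=\min_{u'}\Big\{\Psi(u')+\frac{\|u'-u\|^2}{2\sigma}\Big\}.$$
Let $\hat u$ attain the minimum for $u=u_k$, and put $r=\|\hat u-u_k\|$. Then $r^2/(2\sigma)\le\Psi(u_k)-\Psi(\hat u)\le Gr$. Hence $r\le2G\sigma$ and

$$\Psi(\hat u)\le\Psi_\sigma(u_k)\le\Psi(u_k)\le\Psi(\hat u)+2N^{-5}.\tag{14}$$

Apply (13) at the point where $g_i$ is evaluated, move that point to $u_k$ by the Lipschitz bound, and average over $i$. This gives
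$$\bar g^\top(\hat u-u_k)\le\Psi(\hat u)-\Psi(u_k)+\tfrac G2(r+2\eta G)^2+4\eta G^2\le-\frac{r^2}{4\sigma}+8\eta G^2.$$
Using $\hat u$ as a candidate in the definition of $\Psi_\sigma(u_{k+1})$, we obtain

$$\Psi_\sigma(u_{k+1})-\Psi_\sigma(u_k)\le-\frac{\eta r^2}{4\sigma^2}+\eta\Big(\frac{10\eta G^2}\sigma+2G^2\omega\Big)=-\frac{\eta r^2}{4\sigma^2}+12\eta N^{-13}.\tag{15}$$

*Step 4: convexity in the policy.* Suppose that $\Psi_\sigma(u_k)\le B\epsilon$. By (12) and (14), the policy $p$ at $\hat u$ satisfies $p\ge1/(2N)$. Let $p^*$ minimize $\hat L_t$, and put $p_b=(1-b)p+bp^*$. The loss is convex in the policy, so $\Psi(p_b)\le(1-b)\Psi(\hat u)$.

The policy $p_b$ is represented by $\hat u+\Gamma^{-1/2}\log(p_b/p)$. At $b=0$ this curve has speed at most $2M^2N\le G$. Minimality of $\hat u$ gives, as $b\downarrow0$,
$$\Psi(\hat u)+\frac{r^2}{2\sigma}\le(1-b)\Psi(\hat u)+\frac{(r+Gb+O(b^2))^2}{2\sigma}.$$
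Therefore $r/\sigma\ge\Psi(\hat u)/G$.

*Step 5: conclusion.* Suppose that $N^{-4}/2\le\Psi_\sigma(u_k)\le B\epsilon$. By (14), $\Psi(\hat u)\ge N^{-4}/4$, so $r/\sigma\ge N^{-6}/4$. By (15), the envelope decreases by at least $\eta(N^{-12}/64-12N^{-13})\ge\eta N^{-13}$. If instead $\Psi_\sigma(u_k)<N^{-4}/2$, then (15) gives $\Psi_\sigma(u_{k+1})\le\frac34N^{-4}$.

The envelope starts at a value of at most $B\epsilon<1$, and $K\eta N^{-13}=1$. So it enters $[0,\frac34N^{-4}]$ within $K$ epochs and stays there. By (14), $\Psi(u_K)\le N^{-4}$. By (11), $e_t\le M^2N^{-4}\le\epsilon^2$. ∎

### C.2 Proof of Lemma 6

*Failure of (G2).* Given the past, each $n_t(z,a)$ is binomial with mean $\bar n_t(z,a)$. Under (G1), it is zero with probability at most $N^{-1-\kappa}$. If $\bar n_t\ge32\log N$, the Chernoff bound gives $\mathbb P(n_t<\bar n_t/2)\le N^{-4}$. So the probability that some $t<T$ satisfies (G1) but not (G2) is at most
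$$2TMN^{-1-\kappa}=2M^6N^{-\kappa}\le2M^{-2}.$$

*Rare pairs are often under-sampled.* Call a pair *critical* at time $t$ if
$$(1+\kappa)\log N\le\bar n_t\le(1+3\kappa)\log N,$$
and *under-sampled* if $n_t\le4\kappa\bar n_t$. For a critical pair, put $k=\lfloor4\kappa\bar n_t\rfloor\ge1$. We have $\binom Nk\ge(N/k)^k$, $\bar n_t/k\ge4$ and $(1-\bar n_t/N)^N\ge\exp(-\bar n_t-1)$. Hence, given the past,
$$\mathbb P(n_t=k)\ge4^k\exp(-\bar n_t-1)\ge\exp\big(-2-(1-4\kappa)\bar n_t\big)\ge p_0:=\exp(-2)\,N^{\kappa-1}.$$

Let $W=\lfloor\kappa MN/3\rfloor$, so that $Wp_0\ge M^8$. Fix a pair and a window of $W$ consecutive iterations. The number of times in the window at which the pair is under-sampled or not critical stochastically dominates $\mathrm{Bin}(W,p_0)$. It exceeds $M^7$ except with probability $\exp(-M^8/8)$.

By a union bound, the following holds outside an event of probability $TM\exp(-M^8/8)\le M^{-2}$:

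(∗) Every pair that is critical throughout a window of $W$ iterations before $T$ is under-sampled more than $M^7$ times in that window.

It remains to show that, under (∗), condition (G1) cannot fail at time $\tau<T$. Suppose that it fails there for $(z,a)$.

*The decay is slow.* For $t<\tau$, Lemma 5 gives $e_t\le\epsilon^2\le\epsilon\pi_t$, so $\pi_{t+1}\ge(1-2\epsilon)\pi_t$. By (8), $\nu_{t+1}(z)\ge\nu_t(z)-2H\epsilon\ge(1-2M^2\epsilon)\nu_t(z)$. Therefore $\bar n_{t+1}\ge\exp(-3/(MN))\,\bar n_t$. For every $t\ge0$ with $\tau-W\le t<\tau$, it follows that
$$\bar n_t(z,a)\le\exp(\kappa)(1+\kappa)\log N\le(1+3\kappa)\log N.$$
Since $\bar n_0\ge N/M^2$, we must have $\tau>W$. Thus $(z,a)$ is critical throughout the $W$ iterations before $\tau$.

*Under-sampling raises the potential.* Suppose that $(z,a)$ is under-sampled at one of these times $t$. Then $w_t(z,a)\le4\kappa B=(\beta-1)/4$. By (G2), every action with $\bar n_t\ge32\log N$ has $w_t\ge(\beta-1)/2$. By (4) and Lemma 5, such actions carry total excess at most $4MN^{-4}/(\beta-1)\le\epsilon/2$ at $z$.

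So excess of at least $\epsilon/2$ goes to actions with $\pi_t(\cdot|z)\le32M\log N/N$. Since $x_t\le2\epsilon\le\pi_t$, at $z$ we have
$$\sum_{a'}\log\Big(1+\frac{x_t}{\pi_t+\epsilon}\Big)\ge\sum_{a'}\frac{x_t}{4\pi_t}\ge\frac{\epsilon N}{256M\log N}\ge M^{-5}.$$

Sum (6) over the window, using $e_t\le\epsilon^2$ and (∗). This gives
$$M\ell\ge\varphi_\tau(z)-\varphi_{\tau-W}(z)\ge M^7\cdot M^{-5}-3M\epsilon W\ge M^2-1.$$
That is impossible, because $\ell=O_\beta(\log M)$. ∎

### C.3 Completing the Proof

Define an auxiliary run that agrees with Algorithm 1 in the iterations $t<\tau$. From iteration $\tau$ on, it takes the exact minimizer $(1-\epsilon)\pi_t+\epsilon\bar\pi$ of Proposition 1, with $\bar\pi$ supported on $\arg\min w_t$. By Lemma 6, the two runs return the same policy with probability at least $1-3M^{-2}$.

Every iteration of the auxiliary run satisfies $\Psi_t(\pi_{t+1})\le N^{-4}\le\epsilon^2$ and $o_t\le\epsilon^2$. By (10), $\mathbb E\min\hat L_t\le\mathbb EL_t^++\epsilon\varepsilon_\chi$. So (5) holds with $\xi=\epsilon\varepsilon_\chi+(1+\Lambda)\epsilon^2$.

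Apply Theorem 1 to the class of all positive policies on $\mathcal Z$, for which $d_\Pi=O(M\log N)$. Take $q=1/(\epsilon\sqrt N)$. Since $\lambda=1$ and $\epsilon T/C_\infty\ge M$, the expected suboptimality of the auxiliary run is at most
$$\exp(-M)+HC_\infty\varepsilon_\chi+O_\beta\Big(\frac{M^4\log N}{\sqrt N}\Big)\le HC_\infty\varepsilon_\chi+M^{-2}.$$
Because $J\in[0,1]$, that of Algorithm 1 is at most $HC_\infty\varepsilon_\chi+4M^{-2}\le HC_\infty\varepsilon_\chi+\delta$. ∎

## D Proof of Lemma 1

We follow the standard argument of [13]. Each of the three events below fails with probability at most $p/3$.

*Initial policy.* Each initial logit is $1$-subgaussian. So all of them have absolute value at most $\sqrt{2\log(6n/p)}$. Since $2\sqrt{2u}\le u+2$, this gives $\pi_{\theta_0}\ge p/(45n^2)$.

*Gram matrix.* Each entry of $D_0D_0^\top$ is an average of $m$ independent variables in $[-1,1]$. For $m\ge12n^2/(p\lambda_0^2)$, Chebyshev's inequality in the Frobenius norm gives $D_0D_0^\top\succeq(\lambda_0/2)I$. The bound $\|D_0\|^2\le n$ always holds.

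*Linearization.* By Markov's inequality, at most $3n\sqrt d\,m^{2/3}/p$ neuron–input pairs have initial preactivation in $[-m^{-1/3},m^{-1/3}]$. At any point of the ball of radius $R$, at most $R^2m^{2/3}$ neurons have moved by $m^{-1/3}$ or more. So for $\theta,\theta'$ in the ball, at most
$$k=n(2R^2+3\sqrt d/p)\,m^{2/3}$$
pairs have an activation at $\theta$ or $\theta'$ that differs from the initial one.

Only these pairs contribute to the two errors in Definition 1. Each contributes at most $1/m$ to $\|D(\theta)-D_0\|_F^2$. Each contributes at most $m^{-1/2}\|\theta_i'-\theta_i\|$ to one coordinate of the linearization error. By Cauchy–Schwarz, the two errors are at most $\sqrt{k/m}$ and $\sqrt{k/m}\,\|\theta'-\theta\|$. It suffices to take $m\ge\big(nR^2(2R^2+3\sqrt d/p)\big)^3$. ∎

## E Supplementary Related Works

**Conservative policy iteration.** The unclipped surrogate of [1] was itself taken from CPI [12]. Proposition 1 shows that the clip also recovers the CPI mixture. Algorithms that form the mixture explicitly attain $O(\delta^{-3})$ sample complexity, and $O(\delta^{-2})$ with variance reduction [17]. Corollary 1 does not improve on those exponents. It shows that optimizing the clipped loss over a single policy class, with on-policy actions only, is enough. The penalty in its first part is related to the rollback term of [18].

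**Baselines.** Chung et al. [15] observed that a large baseline makes policy gradient methods less likely to commit to an action, and Mei et al. [16] developed this view. Lemma 6 is a quantitative effect of the same kind for the clipped objective.

**Techniques.** One-sided concentration for importance-weighted losses is familiar from adversarial bandits; see, for example, [19]. The envelope argument in Appendix C.1 is due to Davis and Drusvyatskiy [20]. Its combination with convexity in other coordinates follows Fatkhullin, He and Hu [21].
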